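# Deterministic Efficient Approximation Schemes for Min-Sum k-Clustering in Bounded-Treewidth, Doubling, Highway and Minor-Free Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

In Min-Sum $k$-Clustering ($k$-MSC), $n$ points of a metric are to be divided into $k$ clusters so as to minimize the total distance between points that share a cluster. For $k$ given as part of the input, Naderi, Rezapour and Salavatipour [ESA 2023] obtained quasi-polynomial time approximation schemes for metrics of bounded treewidth, bounded doubling dimension or bounded highway dimension, and for graphs excluding a fixed minor.

We give deterministic *efficient* polynomial-time approximation schemes (EPTAS) for all four classes. They use exactly $k$ clusters, and the exponent of $n$ in their running time does not depend on $\epsilon$. For the first three classes the exponent is an absolute constant, so the scheme is also fixed-parameter tractable in the treewidth or the dimension. The factor that depends on $\epsilon$ is very large. It cannot be made polynomial in $1/\epsilon$ unless P = NP, even on trees.

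## 1 Introduction

Many clustering objectives judge a cluster by the distances from its points to one center. The min-sum objective instead charges for every pair in the cluster. As a result, the cost of serving a point depends on both the size and the shape of its cluster, and a point may prefer a small distant cluster to a large nearby one. This dependence makes the problem hard to decompose.

Formally, let $(V,d)$ be a metric on $n$ points, induced by a connected graph $G$ with positive edge lengths. For $C\subseteq V$ put $D(C)=\sum_{\{u,v\}\subseteq C}d(u,v)$. The $k$-MSC problem asks for a partition $C_1,\dots,C_k$ of $V$ minimizing $\sum_iD(C_i)$. Splitting a cluster never raises the cost, so it is enough to find a partition into at most $k$ clusters.

### Related Works

The problem goes back to Sahni and Gonzalez [27]. For fixed $k$, Guttmann-Beck and Hassin [21] gave a 2-approximation and Fernandez de la Vega et al. [19] gave an approximation scheme; see [23] for a recent faster scheme. For arbitrary $k$ in general metrics, Behsaz et al. [6] obtained ratio $O(\log n)$, improving on Bartal, Charikar and Raz [5]. Ratio 1.415 is NP-hard [13].

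The closest work is that of Naderi, Rezapour and Salavatipour [26]. For treewidth $f$ they give a $(1+\epsilon)$-approximation in time $n^{O(f^2+(\log n/\epsilon)^{\sigma+1})}$, where $\sigma$ depends on $\epsilon$. They reach the other three classes through embeddings into graphs of polylogarithmic treewidth. These are the best published bounds we know for the four classes. Better embeddings, such as Le's [24], do not make them polynomial, since the bound is quasi-polynomial already for trees.

### Our Results and Techniques

Below, $k$ is part of the input, $\epsilon\in(0,1)$, and $\Lambda$ is a computable function. The notation $O(\cdot)$ hides only absolute constants. We suppress polynomial factors in the bit length of the distances.

**Theorem 1.** On graphs of treewidth $f$, $k$-MSC has a deterministic $(1+\epsilon)$-approximation algorithm with running time $\Lambda(\epsilon,f)\,n^{O(1)}$.

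**Theorem 2.** The same holds for metrics of doubling dimension $f$.

**Theorem 3.** The same holds for graphs of highway dimension $f$.

**Theorem 4.** On $K_f$-minor-free graphs, $k$-MSC has a deterministic $(1+\epsilon)$-approximation algorithm with running time $\Lambda(\epsilon,f)\,n^{c_f}$, where $c_f$ depends only on $f$.

Theorem 3 uses the original definition of highway dimension [2], and so does not need the positive violation required in [26]. The next simple fact, for which we claim no priority, rules out a fully polynomial scheme unless P = NP.

**Theorem 5.** $k$-MSC is strongly NP-hard on trees.

We divide the points into a random hierarchy of cells, in the tradition of [3, 28], and treat each cell as a single location when it is seen from outside. The usual analysis loses a constant times the optimum at every level. For $k$-median, Cohen-Addad, Feldmann and Saulpic [12] avoid such a loss by repairing badly cut points with an approximate solution; see also [18]. We use two other devices, neither of which opens a cluster.

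* If many similarly served points lie near a point that is cut from its cluster, a slight random perturbation of the cut lets it join one of their clusters.
* Otherwise, the similarly served points nearby occupy only a few small balls. We offer two independent versions of each cut and let the dynamic program choose. Both versions rarely hit these balls.

Together with shifting [4], this lets consecutive levels differ in scale by only $2^{O_{\epsilon,f}((\log^*n)^2)}$. Inside a cell we then use hubs, partial cluster types and rounding, ideas that come from [26]. In our setting there are at most $\log\log n$ types.

Section 2 gives the scheme for metrics with a *hub system*. Sections 3 and 4 construct hub systems.

## 2 The k-MSC Problem in Metrics with a Hub System

Logarithms are binary, and $B(x,r)$ is a closed ball. A *hub* is a copy of a point of $V$; a point may have several copies. A *tree of bags* is a tree whose nodes carry sets of objects, such that the nodes containing any one object form a subtree.

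**Definition 6.** Let $t\ge2$ be an integer. A *$t$-hub system* provides, for each $\rho>0$, an ordered family $\mathcal U_\rho$ of at most $n$ subsets of $V$, called *regions*. Let $N[U]$ consist of $U$ and the earlier regions that meet $U$. We require:

* **(H1)** Each region has diameter at most $t\rho$ and satisfies $|N[U]|\le t$. Each ball of radius $\rho$ lies in a region.

For each integer $\Delta\ge2$ the system also provides subfamilies $\mathcal F^1_\rho,\dots,\mathcal F^I_\rho\subseteq\mathcal U_\rho$, where $1\le I\le\Delta^t$ and $I$ does not depend on $\rho$. We require:

* **(H2)** Each region belongs to at most $I/\Delta^2$ of the subfamilies.
* **(H3)** Fix $\iota\le I$ and a set $X$ of diameter at most $\Delta\rho$. Call a region *free* if it meets $X$ and is not in $\mathcal F_\rho^\iota$. There is a tree of bags, each holding at most $\Delta^t$ hubs and free regions, in which every free $U$ is assigned a bag containing the free members of $N[U]$. For free $U,U'$ and points $u\in U\cap X$, $v\in U'\cap X$, the two assigned bags share a hub $x$ with $d(u,x)+d(x,v)\le d(u,v)+t\rho$.

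By (H1), a point lies in at most $t$ regions of $\mathcal U_\rho$.

**Theorem 7.** Suppose each object in Definition 6 can be computed deterministically in time $2^{\Delta^t}n^c$. Then $k$-MSC has a deterministic $(1+\epsilon)$-approximation algorithm with running time $\Lambda(\epsilon,t)\,n^{c+O(1)}$.

**Parameters.** Let $\eta\le1/10$ be a sufficiently small constant multiple of $\epsilon$, and let $A=5t/\eta^2$. Let $N_1$ be the least power of two that is at least $\max\{256,6\log n\}$. While $N_a>256$, let $N_{a+1}$ be the least power of two that is at least $20\log N_a$. This sequence ends with $N_T=256$, where $T=O(\log^*n)$. For a large absolute constant $c_0$, put

$$m=\lceil c_0At^5T^2/\eta\rceil,\qquad \Delta=t2^m,\qquad J=\lceil(4\log n)/m\rceil .$$

Instances with $n<n_0(\epsilon,t)$ are solved by exhaustive search. We may therefore assume that any quantity below that is bounded by an exponential tower of fixed height in $m$ is at most $\log\log n$. In particular, $Jm\le5\log n$.

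**Preprocessing.** Assume $k<n$. Guess the largest distance inside a cluster of an optimal solution, and rescale so that it equals $n^3$. Then $\mathrm{OPT}\ge n^3$. Join points at distance at most $n^3$. Each resulting component $P$ has diameter at most $n^4$ and is a union of optimal clusters.

It suffices to find, for every $P$ and every $k'\le|P|$, a partition of $P$ into at most $k'$ clusters of cost at most

$$(1+O(\eta))\big(\mathrm{OPT}(P,k')+\eta n|P|^2\big).\tag{1}$$

A knapsack computation then distributes the $k$ clusters, and the additive terms sum to $O(\eta)\mathrm{OPT}$. From now on, fix $P$ and $k'$.

**Modified costs.** Let $\omega$ be a positive symmetric function on $P\times P$ that satisfies the triangle inequality, with $\omega(v,v)=\min\omega$ for all $v$. For a cluster $C$ define

$$F_C(x)=\sum_{u\in C}\omega(u,x),\qquad W_\omega(C)=\tfrac12\sum_{v\in C}F_C(v).$$

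The *center* $c_C$ minimizes $F_C$ over $C$, and the *radius* is $r_C=F_C(c_C)/|C|$. For all $x\in P$ and $v\in C$,

$$\big|F_C(x)-|C|\,\omega(x,c_C)\big|\le|C|r_C,\qquad F_C(v)\ge|C|r_C,\qquad |C|^2r_C\le2W_\omega(C).\tag{2}$$

If a partition into at most $k'$ clusters minimizes the total $W_\omega$, moving one point cannot improve it. Hence, for its clusters $C,C'$ and any $v\in C$,

$$F_C(v)\le F_{C'}(v)+\omega(v,v)\le2F_{C'}(v).\tag{3}$$

### 2.1 A Hierarchy of Cells

**Tests.** Regions of different scales are regarded as distinct. For $U\in\mathcal U_\rho$, let $h_U(x)=\min\{\rho,d(x,V\setminus U)\}$, with $d(x,\emptyset)=\infty$. Give each region of scale $2^i$, $0\le i<Jm$, a coefficient $\alpha_U\in[0,1)$. For $\rho=2^\ell$ with $1\le\ell\le Jm$, and for $U\in\mathcal U_\rho$, define

$$\psi_U(x)=h_U(x)+\sum_{i=0}^{\ell-1}\frac1{4t(\ell-i)^2}\sum_{U'\in\mathcal U_{2^i}}\alpha_{U'}h_{U'}(x).$$

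The double sum is 1-Lipschitz and lies in $[0,\rho/4]$. Thus $\psi_U$ is 2-Lipschitz.

For $b\in\{0,1\}$, let $\tau_{U,b}$ be a uniform integer in $[\rho/2,\rho)$. A point $x$ *passes the test* $(U,b)$ if $\psi_U(x)>\tau_{U,b}$. Only points of $U$ can pass, and $x$ always passes if $B(x,\rho)\subseteq U$. A test *splits* a set if some but not all of its points pass.

We use a theorem of Meka and Zuckerman [25, Theorem 1.3]. For any error $\zeta\ge1/\mathrm{poly}(M)$, it gives an explicit generator with seed length $O(\log M+\log^2(1/\zeta))$ that preserves the probability of every halfspace on $M$ uniform bits to within $\zeta$.

A *seed* consists of four independent parts:

1. the coefficients, each with $4\log N_1$ binary digits, where all digits come from this generator with error $N_1^{-4}$;
2. the thresholds, which are pairwise independent;
3. a uniform index $\iota\le I$;
4. a uniform shift $\ell_0\in\{1,\dots,m\}$.

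There are $n^{O(1)}$ seeds, and the algorithm tries them all. Regions in $\mathcal F^\iota_\rho$ are called *frozen*.

**Lemma 8.** Fix the coefficients. Let $Z,Z'$ have diameters at most $R,R'$, where $R,R'\ge1$. The probability that a test of scale $\rho$ splits $Z$ is at most $12tR/\rho$. The probability that this happens and that a different test, of scale $\rho'$, splits $Z'$ is at most $(12tR/\rho)(12tR'/\rho')$.

*Proof.* A given test splits $Z$ with probability at most $(2R+1)/(\rho/2)\le6R/\rho$. Suppose $R\le\rho/4$ and $(U,b)$ splits $Z$. A passing point has $h_U>\rho/4$, so $Z\subseteq U$. Hence only $2t$ tests are relevant. Now use union bounds and pairwise independence. If $R>\rho/4$ or $R'>\rho'/4$, the corresponding factor exceeds one and its event can be ignored. ∎

**Cells.** Put $\rho_j=2^{\ell_0+jm}$ for $0\le j\le J$. The only cell of level $J$ is $P$. It lies in a region of $\mathcal U_{\rho_J}$, since $\rho_J\ge n^4$.

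To divide a cell $X$ of level $j+1$, choose a *default bit* $b_0$ and a bit $b_U$ for each free $U\in\mathcal U_{\rho_j}$. List the tests $(U,b_0)$ of the frozen regions and then the tests $(U,b_U)$ of the free regions, each group in the order of $\mathcal U_{\rho_j}$. The child $X_U$ consists of the points of $X$ whose first passed test belongs to $U$.

The children partition $X$. The child $X_U\subseteq U$ depends only on $b_0$ and, if $U$ is free, on the bits of the free members of $N[U]$. Making these choices in all cells gives a *hierarchy*.

A hierarchy defines a penalty $\pi$. If $u,v$ share a cell of level 0, let $\pi(u,v)=A\rho_0$. Otherwise they lie in different children, of some level $j$, of their lowest common cell. Then let $\pi(u,v)=A\rho_j$, and add $2\Delta\rho_j$ if either child comes from a frozen region.

Since $(A+2\Delta)\rho_j\le3t\rho_{j+1}\le A\rho_{j+1}$, the function $\pi$ satisfies the ultrametric inequality. So $\omega=d+\pi$ is a modified cost, and $\omega\le4t\rho_j$ inside any cell of level $j\ge1$.

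**Theorem 9.** For some seed and some hierarchy, there is a partition of $P$ into at most $k'$ clusters whose total $W_{d+\pi}$ is at most $(1+\eta)\mathrm{OPT}(P,k')+\eta n|P|^2$.

*Proof.* Fix an optimal partition for $\omega_0=d+1$. Its cost $W_0$ is at most $\mathrm{OPT}(P,k')+|P|^2/2$. In this proof, centers and radii refer to $\omega_0$.

For $v$ in a cluster $C$, write $c_v=c_C$ and $E_v=\{v,c_v\}$. Let $s_v$ and $d_v$ be $|C|$ and $\omega_0(v,c_v)+r_C$, each rounded up to a power of two. Call $(s_v,d_v)$ the *class* of $v$. By (2),

$$\sum_vs_vd_v\le16W_0.\tag{4}$$

Also by (2), $s_vd_v\le12F_C(v)$. Applying (3) with the cluster of any point $u$ gives

$$s_vd_v\le24s_u\,(d(u,v)+d_u).\tag{5}$$

**Crowds.** For each *tier* $a\le T$ separately, with $N=N_a$, we group points as follows. A *crowd* is a set of $N$ points of one class $(s,d')$ at pairwise distances greater than $tN^6d'$. Its *span* $Z$ is the union of the sets $E_v$ of its members. Its *width* is the diameter of $Z$, which is at least $d'$. Repeatedly select a crowd of least width among the unused points, until none exists. From now on, "crowd" means a selected crowd.

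The *gap* of $v$ at scale $\rho$ is $\gamma=\log(\rho/d_v)$. If $\gamma\ge256$, the tier of $v$ at this scale is the last $a$ with $N_a>\gamma$. For $N=N_a$ we then have

$$\gamma<N\le2^{\gamma/20}.\tag{6}$$

Let $g=g(v,\rho)$ be the width of the crowd of $v$ in this tier, or $\infty$ if there is none. None of this depends on the seed.

**Rescues.** Suppose $\gamma\ge256$ and $g\le\rho/16$. We say $v$ is *rescued at scale $\rho$* if some test $(U,b)$ of that scale satisfies:

* (R1) it splits $E_v$;
* (R2) no other test of scale at least $\sqrt{g\rho}$ splits the span $Z$ of the crowd;
* (R3) the values of $\psi_U$ on the crowd differ pairwise by more than $4d_v$;
* (R4) $\psi_U(v)$ is neither the largest nor the smallest of these values.

In this event the threshold is within $2d_v$ of $\psi_U(v)$. By (R3) and (R4), the center of one crowd member passes the test and the center of another fails it. So some member $v'$ has a center that agrees with $v$ on this test. By (R2), $v$ and $c_{v'}$ agree on *all* tests of scale at least $\sqrt{g\rho}$. Call $v'$ the *partner* of $v$.

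By (R2), a point is rescued at no more than one scale, and all rescues in one crowd use the same test. By (R3), that test splits $E_u$ for only one member $u$. Thus each crowd gives at most one rescue.

**Claim A.** Fix a scale $\rho$ and a crowd whose members use it at that scale, with $g\le\rho/16$. On average over its members $v$, the probability that $E_v$ is split at scale $\rho$ but $v$ is not rescued there is

$$O(t^2)\,\frac{d_v}{\rho}\Big(\sqrt{g/\rho}+\frac1N\Big).$$

*Proof.* By Lemma 8, (R1) holds and (R2) fails with probability at most

$$\frac{12td_v}{\rho}\sum_{\rho'\ge\sqrt{g\rho}}\frac{12tg}{\rho'}=O(t^2)\frac{d_v}\rho\sqrt{g/\rho}.$$

Fix one of the at most $t$ regions $U\in\mathcal U_\rho$ containing $Z$, and two members $u\ne u'$. Some region $U'$ of scale $N^6d_v<\rho$ contains $B(u,N^6d_v)$, and it cannot contain $u'$. By (6), the coefficient of $\alpha_{U'}$ in $\psi_U(u)-\psi_U(u')$ is at least $N^4d_v/(4t)$.

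With uniform digits, this difference therefore lies in $[-4d_v,4d_v]$ with probability $O(t/N^4)$. The event is a difference of two halfspaces, so the bound also holds for the generator. Hence (R3) fails for $U$ with probability $O(t/N^2)$. For any fixed coefficients, each test satisfies (R1) with probability at most $6d_v/\rho$.

Finally, when (R3) holds for $U$, only two of the $N$ members violate (R4). Summing over the $2t$ relevant tests proves the claim. ∎

**Choosing bits.** Fix a scale $\rho$ and a set $Y$ of diameter at most $R$, where $R\ge\rho$. Call $v\in Y\cap P$ *lonely* if its gap is at least 256 and $g(v,\rho)>2R$. For each $b\in\{0,1\}$, take the largest gap of a lonely $v$ such that a test $(\cdot,b)$ of scale $\rho$ splits $E_v$; take zero if there is none. Let $b(Y,\rho,R)$ be a bit for which this number is smallest.

**Claim B.** If $v$ is lonely with gap $\gamma$, then a test of scale $\rho$ with bit $b(Y,\rho,R)$ splits $E_v$ with probability

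$$O\big(t^3(1+\log(R/\rho))\,2^{-\gamma/2}\big)\,\frac{d_v}\rho .$$

*Proof.* Consider the lonely points of gap $\gamma'$. They share a value $d'=\rho2^{-\gamma'}$ and a tier, with parameter $N$. By (5), they belong to $O(\gamma'+\log(R/\rho))$ classes.

No class has $N$ lonely points at pairwise distances above $tN^6d'$. Such a set would have width at most $R+2d'\le2R$, and the greedy procedure would have put one of its points in a crowd of width at most $2R$. So the sets $E_u$ of the lonely points of a class lie in fewer than $N$ sets of diameter at most $4tN^6d'$.

If the chosen bit splits $E_v$, then the other bit splits one of these sets for some $\gamma'\ge\gamma$. By Lemma 8, this has probability at most

$$\frac{12td_v}\rho\sum_{\gamma'\ge\gamma}O(\gamma'+\log(R/\rho))\cdot48t^2N^72^{-\gamma'}.$$

By (6), $N^7\le2^{7\gamma'/20}$ in each term, and the claim follows. ∎

We now specify the hierarchy. For a cell $X$ of level $j+1$, let $U^+\in\mathcal U_{\rho_{j+1}}$ be the region it came from; for $X=P$, take any region of that scale containing $P$. Use

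$$b_0=b(U^+,\rho_j,\Delta\rho_j),\qquad b_U=b(U,\rho_j,t\rho_j).$$

**Losses.** Let $\Phi_\rho(u,v)=1+2\Delta$ if $u$ or $v$ lies in a frozen region of scale $\rho$, and let $\Phi_\rho(u,v)=1$ otherwise. The first event has probability at most $2t/\Delta^2$ and is independent of the tests. Thus $\mathbb E\,\Phi_\rho\le2$.

For every scale $\rho$ we define a loss $\lambda_\rho(v)$ that does not depend on the shift. Write $\Phi=\Phi_\rho(v,c_v)$.

*Case 1: $\gamma<256$, or $\rho/16<g\le2t\rho$.* The loss is $\rho\Phi$ if $E_v$ is split at scale $\rho$, and zero otherwise. Its expectation is at most $2\min\{\rho,12td_v\}$. The second condition holds for $O(\log t)$ scales per tier. So these scales contribute $O(t^2T)d_v$ in all.

*Case 2: $\gamma\ge256$ and $g\le\rho/16$.* The loss is $5\sqrt{g\rho}$ if $v$ is rescued at scale $\rho$. It is $\rho\Phi$ if $E_v$ is split there without a rescue, and zero otherwise. By Lemma 8 and Claim A, its expectation, averaged over the crowd, is $O(t^2)d_v(\sqrt{g/\rho}+1/N)$. A tier has fewer than $N$ scales, so it contributes $O(t^2)d_v$ on average. The averaging is harmless because all members of a crowd have the same class.

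*Case 3: $\gamma\ge256$ and $g>2t\rho$.* The loss is a sum of two terms.

The first term is $\rho\Phi$ if some test $(U,b(U,\rho,t\rho))$ with $U\in\mathcal U_\rho$ splits $E_v$. Such a region contains $v$. By Claim B, the expectation is $O(t^52^{-\gamma/2})d_v$.

The second term is $3\Delta\rho$ if both of the following hold: $E_v$ meets a frozen region of scale $\rho$; and for some $U^+\in\mathcal U_{2^m\rho}$ containing $v$, a test of scale $\rho$ with bit $b(U^+,\rho,\Delta\rho)$ splits $E_v$. By independence, its expectation is at most $6t\rho/\Delta$ times the probability of the latter event. If $g>2\Delta\rho$, Claim B bounds this by $O(t^52^{-\gamma/2})d_v$. At most $m+1$ scales per tier have $2t\rho<g\le2\Delta\rho$, and by Lemma 8 each contributes $O(t^2/\Delta)d_v$.

Adding the three cases and using (4),

$$\mathbb E\sum_vs_v\sum_\rho\lambda_\rho(v)=O(t^5T)\,W_0.\tag{7}$$

**The new partition.** Move every point that is rescued at one of the scales $\rho_0,\dots,\rho_{J-1}$ to the original cluster of its partner. A cluster $C$ meets at most $T|C|$ crowds, so it becomes a set $\hat C$ with $|\hat C|\le(T+1)|C|$. Let $\hat c_v$ be the original center of the cluster that now contains $v$. Let $\mu_v=\pi(v,\hat c_v)$, plus the width $g$ of the rescuing crowd if $v$ moved.

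A point $v$ that moves into $C$ has $|C|\le s_v$, $r_C\le d_v\le g$ and $d(v,c_C)\le g$. Bound each new distance, and every penalty, by the triangle inequality through $c_C$. This gives

$$W_{d+\pi}(\hat C)\le D(C)+(T+2)\sum_{v\in\hat C}s_v\mu_v.\tag{8}$$

If $v$ does not move and is first separated from $c_v$ at level $j$, a listed test of scale $\rho_j$ splits $E_v$. Hence $\mu_v\le A\rho_0+A\sum_{j<J}\lambda_{\rho_j}(v)$.

If $v$ moves at scale $\rho$, it can be separated from $\hat c_v$ only at scales below $\sqrt{g\rho}$. So

$$\mu_v\le g+A\rho_0+A\sum_{\rho'<\sqrt{g\rho}}\rho'\,\Phi_{\rho'}(v,\hat c_v).$$

The move does not depend on $\iota$. The expectation over $\iota$ is therefore at most $A\rho_0+5A\sqrt{g\rho}=A\rho_0+A\lambda_\rho(v)$.

Each scale is one of the $\rho_j$ with probability $1/m$. By (7) and (8), the expected cost of the new partition is at most

$$W_0+O(At^5T^2/m)\,W_0+(T+2)A2^m|P|^2 .$$

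The choices of $m$ and $n_0$ finish the proof of Theorem 9. ∎

### 2.2 EPTAS for k-MSC Using the Hierarchy

Fix a seed. A *candidate* is a cell that occurs for some choice of bits. A point of a candidate lies in at most $2t2^t\le2^m$ candidate children. So there are $O(n2^{Jm})=O(n^6)$ nonempty candidates, and we list them all.

**Partial solutions.** A cluster will consist of a *core*, formed inside one cell, and a few *guests*, added at higher levels. A core offers room to guests through *tokens*. Each token has a *price*, which is a power of $1+\eta$ in $[1,2n]$.

An *interface* is a triple $(\kappa,e,q)$. Here $\kappa,e\in\{0,\dots,n\}$, and $q$ assigns a number in $\{0,\dots,n\}$ to each price, with at most six nonzero entries. There are $n^{O(1)}$ interfaces.

**Definition 10.** A *partial solution* on $X$ with interface $(\kappa,e,q)$ and value $y$ has the following properties.

1. It has at most $\kappa$ disjoint nonempty cores in $X$. A core $K$ owns at most $8\eta|K|$ tokens, and each of their prices $s$ satisfies $|K|\le(1+8\eta)s$.
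2. Exactly $e$ points of $X$ are unassigned. Every other point is in a core or is the guest of a token. A token has at most two guests, and at least $q_s$ tokens of price $s$ have none.
3. If $K(v)$ is the core hosting a guest $v$, then $\sum_KD(K)+\sum_{v\text{ guest}}\sum_{u\in K(v)}d(u,v)\le(1+8\eta)y$.

A core $K$ has at most $16\eta|K|$ guests. By the triangle inequality averaged over $K$, the pairs of guests cost at most $16\eta$ times the guest–core pairs. So a partial solution on $P$ with $e=0$ gives at most $\kappa$ clusters of total cost $(1+O(\eta))y$.

#### Dynamic Program

For each candidate and interface we store the best partial solution found.

**Base case.** A candidate $X$ of level 0, and any empty cell, has the single entry $(0,|X|,0)$ with value zero.

**Recurrence.** Let $X$ have level $j+1$, and put $\rho=\rho_j$. We try both default bits and every integer $\sigma\in[1,n]$. For each choice we run an inner dynamic program on the tree of bags from (H3).

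Make this tree binary and of depth $O(\log n)$, which at most triples the bag size [8]. Give every region $U$ meeting $X$ its own leaf. For free $U$, the leaf's bag contains the bag assigned to $U$. Add a private hub from $U\cap X$ to the leaf, and add one common hub $x_0\in X$ to all bags. Attaching the leaves through balanced binary trees of copied bags keeps the depth logarithmic. Let $w=O(\Delta^t)$ bound the bag size.

A *profile* $\varphi$ is a partial map from hubs to $\{0,\rho,\dots,4\Delta\rho\}$ whose domain contains $x_0$. It is *valid* for a point $v$ if $d(v,x)\le\varphi(x)$ throughout its domain. Put

$$\langle\varphi,\varphi'\rangle=\min_x\big(\varphi(x)+\varphi'(x)\big),$$

where $x$ ranges over the common hubs. This bounds the distance between any two points for which the profiles are valid.

The profile $\varphi_U$ assigns to each hub $x$ in the leaf of $U$ the number $\max_{u\in U\cap X}d(u,x)$, rounded up to a multiple of $\rho$. Hubs for which this exceeds $4\Delta\rho$ are omitted. In any hierarchy containing $X$, for $u\in X_U$ and $v\in X_{U'}$,

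$$\langle\varphi_U,\varphi_{U'}\rangle\le(d+\pi)(u,v)\quad(U\ne U'),\qquad\langle\varphi_U,\varphi_U\rangle\le2t\rho.\tag{9}$$

Indeed, for two free regions (H3) gives the bound $d(u,v)+5t\rho$. If one region is frozen, $x_0$ gives the bound $2\Delta\rho$. The private hub gives the last inequality.

Set

$$\delta=\frac{\eta}{w\Delta^2},\quad\Gamma=(4\Delta+2)^{\lceil w/\delta\rceil},\quad\beta=\Big\lceil\frac{\delta\sigma}\Gamma\Big\rceil,\quad S=5\Delta\sigma,\quad M=\frac{5\Delta\Gamma}\delta .$$

Three kinds of *items* move up the tree.

* A *loose point* has a profile as its type.
* A *live token* has as its type a price in $[\sigma,S]$ and a profile, valid for all points of its core.
* A *partial core* consists of $b$ *bundles*, where $b\beta\le S$ and hence $b\le M$. A bundle has between $\lceil\beta/2\rceil$ and $\beta$ points and one profile valid for all of them. The type is the multiset of these profiles.

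The program keeps exact counters $\kappa,e,q$ for the interface of $X$. It also keeps counters $p,z\le n$: the number of points made loose, and an upper bound on the number of points lost.

At the leaf of $U$, the bits determine $X_U$. Choose a table entry of $X_U$ and add its core count to $\kappa$. Each unassigned point is either counted in $e$, or made loose and counted in $p$. Each offered token is counted in $q$, made live, or ignored. New items get profile $\varphi_U$.

At an internal node, add the counters of the children, unite their items, and restrict all profiles to the current bag. The following operations are then available at any node, in this order.

| Operation | Effect | Cost |
|---|---|---|
| Forget | Restrict the profile of a loose point, keeping $x_0$. | $0$ |
| Bundle | Turn between $\lceil\beta/2\rceil$ and $\beta$ loose points of profile $\varphi$ into a partial core with one bundle. | $\frac12\beta^2\langle\varphi,\varphi\rangle$ |
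| Join | Unite two partial cores. | $\beta^2\sum\langle\varphi,\varphi'\rangle$, over one bundle from each |
| Match | Make a loose point the guest of a live token of price $s$, consuming both items. | $s\langle\varphi,\varphi'\rangle$ |
| Close (root only) | Turn a partial core with $b$ bundles into a core. Add one to $\kappa$, and add to $q$ at most $\lfloor4\eta b\beta\rfloor$ tokens of prices at least $b\beta$. | $0$ |

Any item may also be *discarded*. This adds $1$ to $z$ for a loose point, $b\beta$ for a partial core, and nothing for a token.

Expand each node into a path of *steps*. The first step creates or unites items. Each later step applies one operation, with specified input and output types, any number of times. Joins are ordered by the number of bundles in their result. Every step ends with discards.

The numbers of types and of steps at a node are bounded by a fixed tower in $m$, so both are at most $\log\log n$. Let $L=O(\log n\log\log n)$ be the largest number of steps on a leaf-to-root path. Put $\theta=\delta/(100ML)$.

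**Consistency constraints.** A state records the bits of the regions in the bag, the counters, and the number of items of each type. Adjacent steps must agree on common bits. After each step, every item count must be at most $n$ and lie in

$$\mathcal N=\{0\}\cup\{\lceil(1+\theta)^i\rceil:i\ge0\}.$$

A run is *accepted* if it ends with no items and with $z\le2\delta p$. Its value is the sum of the chosen table values and the operation costs, plus $2S\Delta\rho z$. We compute a cheapest run reaching each state, from the leaves upward.

#### Analysis

Each item count has $O(\log^4n)$ possible values. A step thus has $2^w(\log n)^{O(\log\log n)}n^{O(1)}=n^{O(1)}$ states. A transition is specified by at most three states and $O(1)$ further integers of polynomial size. So the dynamic program takes time $n^{O(1)}$, apart from constructing the hub system.

**Lemma 11.** An accepted run yields a partial solution on $X$ with the interface and the value of the run.

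*Proof.* Carry out the run on the children's partial solutions. All profiles stay valid. The operation costs therefore pay for all pairs in new cores and, up to the factor $1+8\eta$, for all new guest–core pairs.

At most $z\le2\delta p$ loose points are lost, so at least $p/2$ are placed. Let each new core $K$ absorb up to $\lceil4\delta|K|\rceil$ lost points, and let each newly matched token take a second guest. This provides at least $2\delta p$ places.

All cores involved have size at most $2S$, and $X$ has diameter at most $\Delta\rho$. So the term $2S\Delta\rho z$ pays for the insertions. New cores have no guests yet, and older cores do not change.

A new core with $b$ bundles has at least $b\beta/2$ points, so it owns at most $8\eta|K|$ tokens. If it owns any, then $1\le4\eta b\beta$, and its final size is at most $(1+4\delta)b\beta+1\le(1+8\eta)b\beta$. Hence Definition 10 holds. ∎

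**Lemma 12.** Fix any hierarchy for the seed, and let $W^*$ be the minimum total $W_\omega$ for $\omega=d+\pi$ with at most $k'$ clusters. The table of $P$ has an entry with $\kappa\le k'$, $e=0$ and value at most $(1+O(\eta))W^*$.

*Proof.* Take a partition attaining $W^*$. For a cluster $C$, let $i\ge1$ be least with $r_C\le\eta A\rho_i$. We have $i\le J$, because $r_C\le4t\rho_J$. The *home* of $C$ is the cell of level $i$ containing $c_C$. Let $K_C$ be the part of $C$ in its home.

We have $r_C>\eta A\rho_{i-1}$; for $i=1$ this holds because $\omega\ge A\rho_0$. A point $v$ outside the home satisfies $\omega(v,c_C)\ge A\rho_i\ge r_C/\eta$. Therefore

$$|K_C|\ge(1-\eta)|C|,\qquad\sum_{u\in K_C}\omega(u,v)\ge(1-2\eta)|C|\,\omega(v,c_C)\quad(v\in C\setminus K_C).\tag{10}$$

The price of $C$ is $|C|$ rounded up to a power of $1+\eta$. Say that $C$ is *settled in* $X$ if its home is $X$ or a descendant of $X$.

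**Target interfaces.** For a cell $X$, let $\kappa$ count the clusters settled in $X$, and let $e$ count the points of $X$ in other clusters. Let $q$ have one token, at the price of $C$, for each point outside $X$ of each settled cluster $C$.

We check that at most six prices occur. Let $C,C'$ be settled in a cell $X$ of level $i$, let $v\in C\setminus X$, and put $x=\omega(v,c_C)\ge A\rho_i$. Each of $r_C$, $r_{C'}$, $\omega(v,v)$ and $\omega(c_C,c_{C'})$ is at most $\eta x$. So (2) and (3) give

$$(1-2\eta)|C|x\le(1+2\eta)|C'|x .$$

Thus $|C|\le(1+\eta)^5|C'|$, as required.

We construct runs that attain these interfaces, from the bottom up. Let $X$ have level $j+1$, and put $\rho=\rho_j$. A point $v\in C\cap X$ is *served at* $X$ if $X$ is the home of $C$, or if $C$ is settled in a child of $X$ that does not contain $v$. Every point is served at exactly one cell.

Make the $p$ points served at $X$ loose. For those of the second kind, make their tokens live. Pass all other unassigned points and offered tokens to the counters. If $p=0$, nothing more is needed.

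**Choosing $\sigma$.** By (2) and (10), a point $v\in C$ served at $X$ has

$$F_C(v)\ge\eta A\rho|C|.\tag{11}$$

For any $C'$ settled in $X$, we have $F_{C'}(v)\le(4t+\eta A)\rho_{j+1}|C'|\le2\eta A2^m\rho|C'|$. By (3), $|C|\le4\cdot2^m|C'|$. Let $\sigma$ be the least size of a cluster with a point served at $X$. The sizes and prices of all these clusters then lie in $[\sigma,S]$.

**A run without rounding.** Match each point of the second kind with its token at the lowest common ancestor of their leaves. All hubs common to their profiles are still present there. By (9), the cost is at most $(1+\eta)|C|\omega(v,c_C)$. By (10), this is at most $(1+O(\eta))\sum_{u\in K_C}\omega(u,v)$.

Now let $C$ have home $X$. Call a hub *heavy* if it occurs in the profiles of at least $\delta|K_C|$ points of $K_C$. There are at most $w/\delta$ heavy hubs, and $x_0$ is one of them. At its leaf, each point of $K_C$ forgets all other hubs. At most $\Gamma$ profiles remain.

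Split the points of each profile into bundles of exactly $\beta$ points, and discard the rest. At most $\Gamma(\beta-1)\le\delta|C|\le\frac{10}9\delta|K_C|$ points are discarded.

Form each bundle at the highest node whose bag contains the domain of its profile. The nodes with this property form a subtree that contains the leaves of the bundle's points, so these points arrive with their profiles unchanged. At each node, join all partial cores of $C$ that are present. When two bundles first meet, every hub common to their original profiles is still present.

Forgetting affects only pairs that share a hub that is not heavy. There are at most $w\delta|K_C|^2$ such ordered pairs, and each has profile distance at most $8\Delta\rho$. By (9), the bundles and joins of $C$ cost at most

$$W_\omega(K_C)+(t+4w\delta\Delta)\rho|C|^2\le W_\omega(K_C)+2t\rho|C|^2\le W_\omega(K_C)+\eta W_\omega(C).$$

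The last step uses $r_C>\eta A\rho$ and (2).

The resulting core has $|C|/2\le b\beta\le|C|$. It can offer $\lfloor4\eta b\beta\rfloor\ge2|C\setminus X|$ tokens at the price of $C$, which is twice the number needed.

**Rounding.** Follow this run. At the end of each step, reduce every item count to the largest member of $\mathcal N$ not exceeding it, by discarding a uniformly random subset of that type. Given the past, this discards each item with probability at most $\theta$.

Form a planned bundle if at least half its points survive, and otherwise discard its points. If one side of a planned match is missing, discard the other. Join the surviving partial cores of each cluster as before. The operation costs do not increase.

A loose point or token is hit by rounding with probability at most $\theta L$. By Markov's inequality, a planned bundle fails to form with probability at most $2\theta L$. Once formed, it is discarded with probability at most $\theta L$. The expected additional contribution to $z$ is thus at most $5\theta Lp$. It exceeds $\delta p/2$ with probability at most $1/10$.

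A cluster loses a bundle with probability at most $3M\theta L=3\delta/100$. Fix one of the at most six prices. Clusters that lose a bundle account for more than half of the needed new tokens of this price with probability at most $6\delta/100$.

So some outcome avoids all these events. In it, $z\le(\frac{10}9+\frac12)\delta p\le2\delta p$, and the clusters that kept all their bundles can supply every needed token. This outcome is an accepted run with the target interface.

**Total value.** The final charge at $X$ is $2S\Delta\rho z\le20\eta\sigma\rho p$. By (11), this is at most $20\eta$ times the sum of $F_C(v)$ over the points served at $X$. Over all cells, these charges sum to at most $40\eta W^*$. The operations for a cluster $C$ cost at most $(1+O(\eta))W_\omega(C)$ in all. ∎

*Proof of Theorem 7.* Run the dynamic program for every seed and keep the best clustering. Theorem 9 and Lemmas 11 and 12 give (1). The preprocessing adds a polynomial factor to the running time. ∎

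## 3 The k-MSC Problem in Metrics of Bounded Treewidth

A graph of treewidth $f$ is $K_{f+2}$-minor-free. We first build regions for any graph that excludes a fixed minor. Constants in this section may depend on that minor. We use two known results, whose constructions are deterministic and take polynomial time.

* **Shortcut partitions** [11, Theorem 1.2]. There is an integer $c$ such that, for every $\rho>0$, $V$ can be partitioned into connected parts of diameter at most $\rho$ with the following property. Let $H$ be obtained by contracting the parts. For any $u,v$, their parts are joined in $H$ by a path with at most $c\lceil d(u,v)/\rho\rceil$ edges, all of whose parts meet one shortest $u$–$v$ path.
* **Weak reachability** [22]. For an order on $V(H)$, let $R_r^H(a)$ be the set of vertices $b$ joined to $a$ by a path of at most $r$ edges on which $b$ is least. If $H$ excludes a fixed minor, one order makes $|R_r^H(a)|$ polynomially bounded in $r$ for all $a$ and $r$.

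The regions follow the neighborhood covers of Grohe, Kreutzer and Siebertz [20]. A metric form of weak reachability also appears in [9].

**Regions.** Choose a point $x_b$ in each part $b$. Let $H^-$ keep the edges of $H$ whose two parts are at distance at most $\rho$. Let $U_b$ be the union of the parts $a$ with $b\in R_{2c}^{H^-}(a)$, and order the regions as the vertices of $H$.

Each region has diameter at most $(8c+1)\rho$. If $U_{b'}\in N[U_b]$, concatenating two witnessing paths shows that $b'\in R^H_{4c}(b)$.

The ball $B(x,\rho)$ meets only parts within $c$ hops in $H^-$ of the part of $x$. If $b$ is the least vertex within those $c$ hops, then $B(x,\rho)\subseteq U_b$. This proves (H1).

**Hubs.** Put $K=c(\Delta+16c+2)$. Let $u\in U_b$ and $v\in U_{b'}$ satisfy $d(u,v)\le\Delta\rho$. The shortcut path for $x_b,x_{b'}$ has at most $K$ edges. Its least vertex $a$ satisfies

$$a\in R_K^H(b)\cap R_K^H(b'),\qquad d(u,x_a)+d(x_a,v)\le d(u,v)+(32c+6)\rho.\tag{12}$$

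**Lemma 13.** Let $H'$ be a spanning subgraph of $H$, with a tree decomposition of width polynomial in $\Delta$. Suppose that $R_K^{H'}(b)=R_K^H(b)$ whenever $U_b$ is free. Then (H3) holds for a sufficiently large constant $t$.

*Proof.* In each bag, replace every vertex $b$ by the hubs $x_a$ and the free regions $U_a$ with $a\in R_K^{H'}(b)$. For fixed $a$, the vertices $b$ with $a\in R^{H'}_K(b)$ form a connected subgraph of $H'$. So the result is a tree of bags, of size polynomial in $\Delta$ each. Assign to $U_b$ a bag that contained $b$. The requirements follow from $K\ge4c$ and (12). ∎

*Proof of Theorem 1.* The graph $H$ has treewidth at most $f$, and a decomposition can be found in time $2^{O(f^3)}n$ [7]. Freeze nothing, apply Lemma 13 with $H'=H$, and use Theorem 7. ∎

*Proof of Theorem 5.* Take a 3-Partition instance $a_1,\dots,a_{3q}$, written in unary, with sum $qB$ and $B/4<a_i<B/2$. Put $k=q+1$ and $Z=qB^2-\sum_ia_i^2$.

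Create a star with $a_i$ vertices for each $i$, and a central star with $k(qB^2+1)$ vertices. All star edges have length 1. Let $n$ be the total number of vertices. Join the center of the central star to each other center by an edge of length $n^2$.

Setting the star edges to length zero lowers the cost of any clustering by less than $n^2$. We evaluate costs after this change. A valid 3-partition, with the central star as one more cluster, costs $n^2Z$.

Conversely, consider a clustering of cost below $n^2(Z+1)$. Some cluster has at least $qB^2+1$ central points, so it can contain no other point. The remaining $qB$ points thus lie in at most $q$ clusters. If cluster $j$ has $a_{ij}$ points of star $i$, the cost is at least

$$n^2\Big(\sum_j\Big(\sum_ia_{ij}\Big)^2-\sum_{i,j}a_{ij}^2\Big).$$

The integer in parentheses is at least $Z$. It equals $Z$ only if no star is split and each of the $q$ clusters has $B$ of these points.

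Hence the original tree has optimum below $n^2(Z+1)$ exactly when a 3-partition exists. ∎

## 4 Bounded Doubling, Highway Dimension, and Minor-Free Metrics

By Theorem 7, it remains to construct hub systems with $t$ depending only on $f$.

*Proof of Theorem 2.* Take a maximal set of points at pairwise distances above $\rho$. The regions are the balls of radius $2\rho$ around these points. The doubling property gives (H1).

Freeze nothing. Only $\Delta^{O(f)}$ regions meet a set of diameter $\Delta\rho$. A single bag holding these regions and their centers satisfies (H3). ∎

A graph has *highway dimension* at most $f$ if, for every $r>0$ and $v\in V$, some $f$ vertices hit all shortest paths of length greater than $r$ inside $B(v,4r)$ [2]. The versions with balls of radius $(4+\lambda)r$ imply this condition. The next proof is related to the town decomposition of [17].

*Proof of Theorem 3.* Assume $f\ge2$. An *$r$-component* is a component of the graph that joins points at distance at most $r$. Let $Y$ be one, and let $R\ge5r/2$. We claim that $Y\cap B(v,R)$ is covered by $f$ balls of radius $0.9R$.

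Put $r'=(R+r)/3$. If $Y\subseteq B(u,r')$ for some $u$, one ball suffices. Otherwise, every $u\in Y\cap B(v,R)$ has a point of $Y$ at distance in $(r',r'+r]$. A shortest path to that point lies in $B(v,4r')$. So $u$ is within $r'+r\le0.9R$ of one of the $f$ hitting vertices. Iterating the claim gives, for $K\ge2$:

$$Y\cap B(v,Kr)\text{ is covered by }K^{O(\log f)}\text{ balls of radius }5r/2.\tag{13}$$

In each $\rho$-component $Y$, take a maximal set of points $z$ at pairwise distances above $5\rho$. The regions are the sets $Y\cap B(z,6\rho)$. Property (H1) follows from (13). Freeze nothing.

For (H3), let $X$ have diameter at most $\Delta\rho$, and put $r_i=1.1^i\rho$. The $r_i$-components that meet $X$ form a tree under inclusion. We stop at the first $r_i\ge\Delta\rho$, so the depth is $O(\log\Delta)$.

Fix shortest paths by consistent tie-breaking. For an $r_i$-component $Y$ with $i\ge1$, consider the fixed paths between points of $X\cap Y$ at distance above $r_{i-1}$. Cover $X\cap Y$ as in (13). Such a path of length in $(r_j,r_{j+1}]$, where $j\ge i-1$, lies within $2.5r_i+r_{j+1}\le4r_j$ of one of the ball centers. Hence $\Delta^{O(\log f)}$ vertices hit all these paths.

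Unique shortest paths have VC-dimension at most two [1]. In such a set system, if a hitting set of size $s\ge2$ exists, one of size $O(s\log s)$ can be found deterministically in polynomial time [10]. We thus compute a hitting set $H_Y$ of size $\Delta^{O(\log f)}$.

Put a fresh copy of $H_Y$ in the bags of $Y$ and of all its descendants. In each leaf, also put the regions of that $\rho$-component that meet $X$, together with their centers. Assign these regions to that leaf. By (13), all bags have size $\Delta^{O(\log f)}$.

Two points of $X$ in the same leaf have a detour of at most $12\rho$ through a region center. Two points in different leaves have a hub on their shortest path in the bag of the leaves' lowest common ancestor. This proves (H3). ∎

For minor-free graphs we use the following theorem of DeVos et al. [15], in the algorithmic form of Demaine, Hajiaghayi and Kawarabayashi [14]. For fixed $f$ and any $I\ge2$, the edges of a $K_f$-minor-free graph can be partitioned in polynomial time into $I$ sets so that deleting any one set leaves treewidth $O_f(I)$. Preserving a bounded number of short paths per vertex under such deletions is an idea of Dvořák and Lahiri [16].

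*Proof of Theorem 4.* Use $H$, $K$ and the regions of Section 3. For each vertex $b$ and each $a\in R^H_K(b)$, fix a witnessing path. The paths of $b$ have at most $Q$ edges in total, where $Q$ is polynomial in $\Delta$ and independent of $\rho$.

Partition $E(H)$ into $I=Q\Delta^2$ sets $E_1,\dots,E_I$ as above. Put $U_b$ in $\mathcal F^\iota_\rho$ if one of the paths of $b$ uses $E_\iota$. Each region is frozen for at most $Q=I/\Delta^2$ indices, which is (H2).

The graph $H'=H-E_\iota$ has treewidth polynomial in $\Delta$, and we compute a decomposition by [7]. It contains the witnessing paths of every free region, so Lemma 13 gives (H3). The exponent $c_f$ comes only from the algorithm of [14]. ∎
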